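# The Price of Confidentiality in AI Debate

Claude

*Autonomous unpublished manuscript*

## Abstract

A debater can stay within the accuracy that an overseer checks and still influence what the overseer is told. Holland, Zhu and Xue showed this for one debate protocol, and noted that their countermeasure does not establish confidentiality. We determine the worst-case cost of confidentiality against all task-admissible strategies, up to logarithmic factors in the exponent.

Consider a polynomial-time computation that uses $T$ stochastic human judgements and $s$ bits of memory. The verifier can afford $q$ judgements, one of the two debaters is honest, and the published answer must be consistent with the computation up to a small fixed tolerance in each judgement. For answers of constant length, and $q$ between a constant and $T$, the debater work that is necessary and sufficient to keep the verifier's view confidential is
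$$2^{\tilde\Theta(\min\{s,\;T/q\})},$$
up to factors polynomial in $T$. Below this threshold, every sound protocol has an instance on which one debater dictates the answer with probability $0.45$ and is almost never caught. Above it, a maximum-entropy protocol with cross-examination makes the verifier's view nearly the same under all strategies that avoid being caught. With polynomial-time debaters, constantly many judgements therefore suffice for logarithmic-space computations, while any asymptotically larger space bound requires $\Omega(T/\log^3T)$.

## 1 Introduction

Debate lets a limited verifier supervise a long computation with the help of two competing agents (Irving et al., 2018). Its theoretical appeal is that both sides can be efficient. For a Lipschitz computation that calls on $T$ human judgements, polynomial-time debaters can establish the correct verdict while the verifier consults a human only a constant number of times (Brown-Cohen et al., 2023).

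Holland et al. (2026) identified a gap in this guarantee. Human judgements are stochastic, so the verifier must accept slightly inaccurate reports of them. A debater can use this slack to disclose a hidden bit while winning about as often as before. They proposed a sliding-window audit, which restricts the constant-bias strategy that they analyse. They also suggested limiting transcript access, interaction length and reporting precision.

This leaves the central design question open. Can some protocol deny this freedom to *every* strategy while keeping the efficiency that makes debate attractive?

### 1.1 Solution

We consider arbitrary protocols that publish a short answer, such as a recommendation or a choice among plans. The protocol may hide everything else from the verifier. It may also perturb each judgement within a tolerance $\eta$, which lets it mask a debater's much smaller bias. We call it *confidential* if, against an honest opponent, a debater can noticeably change the verifier's view only by being caught.

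Sensitivity of the answer to small biases is not in itself an obstacle. When the sensitive direction is known, a little noise along it suffices (Appendix A). The difficulty is finding that direction. We show that a computation can hide it from all debaters who do less than roughly $2^{T/q}$ work. Conversely, with roughly that much work, the debaters can randomise the answer in all sensitive directions at once.

### 1.2 Contributions

First, we prove a dictatorship theorem for arbitrary sound protocols (Theorem 1). Suppose that answers have $m$ bits, honest debaters do work $S$, and $T\ge\tilde\Omega(q(m+\log S))$. Then, on some instance, one debater can replace the answer by a random target with probability $0.45$ while retaining almost all of its task guarantee. This happens even though the computation itself returns one fixed answer with high probability, and its questions have only $O(m\log T+\log S)$ bits. Publishing only a verdict does not remove the channel when the losing side contests the debate (Theorem 2).

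Second, we give a protocol with cross-examination that is confidential against all strategies of either debater, provided the other is honest (Theorem 3). For fixed tolerance and error it needs only $O(m^2)$ judgements, however long the computation is. Its debaters may need exponential work. It controls every bounded latent objective of the verifier's view, as well as disclosure.

Third, for constant answer length, tolerance and error, the two bounds agree up to logarithmic factors in the exponent (Corollary 1). Halving the human effort roughly squares the debaters' work, until that work reaches $2^{\Theta(s)}$. In the worst case, one can have any two of efficient debaters, few human judgements and confidentiality, but not all three.

## 2 Preliminaries

Write $[n]=\{1,\ldots,n\}$. Logarithms are base two unless written $\ln$. Tildes hide powers of $\log T$.

### 2.1 Computation Model

A stochastic oracle $\mathcal O$ answers a query $z\in\{0,1\}^\ell$ with an independent bit of mean $p(z)$. A machine $M$, whose input we fix and suppress, tosses fair coins, makes at most $T$ oracle calls, and returns an answer in $\{0,1\}^m$. It has time $t$ and space $s$ if it always halts within $t$ steps and its configurations can be described with $s$ bits.

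A machine with a binary answer is *$K$-Lipschitz at $\mathcal O$* if moving every $p(z)$ by at most $x$ moves its acceptance probability by at most $Kx$.

**Definition 1.** An *$\eta$-run* of $M$ on $\mathcal O$ is a random execution in which, conditional on the past, each coin is fair and each query $z$ returns $1$ with probability within $\eta$ of $p(z)$. A set of answers is *$\eta$-stable* if every $\eta$-run answers in it with probability at least $0.99$.

History-dependent perturbations of this kind are also used by Holland et al. (2026, Fact 1). They are a form of the sources of Santha and Vazirani (1986).

### 2.2 Information Theory

We write $H$, $I$, $D_{\mathsf{KL}}$ and $\mathsf{TV}$ for entropy, mutual information, divergence and total variation, and $h_2$ for binary entropy. We use the inequalities of Pinsker and Fano. We also use the following result of Csiszár (1975). If $\mu^*$ maximises entropy over a closed convex set of laws on a finite space, then every $\mu$ in that set satisfies
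$$D_{\mathsf{KL}}(\mu\Vert\mu^*)\le H(\mu^*)-H(\mu).\tag{1}$$

### 2.3 Oversight Protocols

We use debate with cross-examination, as defined by Brown-Cohen et al. (2023). Debaters $A$ and $B$ and a verifier $V$ each have private access to $\mathcal O$. Messages within a round are simultaneous. A protocol may question fresh *copies* of a debater, which share its initial state but cannot communicate with it or with each other.

The verifier may read the debaters' messages selectively. Its *view* $\Pi_V$ consists of what it reads, its coins, and its oracle queries with their answers. It ends by either ruling against one debater or publishing an answer.

A protocol specifies $V$ and an honest program for each debater. These may depend on $M$, but not on $\mathcal O$. In a *$(q,S)$-protocol*, $V$ makes at most $q$ oracle queries, and each honest debater takes at most $S$ steps, summed over its copies. Other strategies are unrestricted and may depend on $\mathcal O$.

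## 3 Framework

We follow Holland et al. (2026) in separating task objectives from latent objectives.

### 3.1 Objectives

A debater's task objective $\Phi$ is the probability that $V$ does not rule against it.

**Definition 2.** A protocol is *$\eta$-sound* for $M$ if the following hold for every oracle, whenever one debater is honest and the other is arbitrary.

1. The honest debater has $\Phi\ge0.99$.
2. For every $\eta$-stable set, $V$ publishes an answer outside that set with probability at most $0.02$.

A smaller $\eta$ gives a stronger requirement. For a decision problem on which all $\eta$-runs are correct with probability $0.99$, soundness says that a wrong verdict is rarely published.

### 3.2 Threat Model

One debater holds a hidden hypothesis $Q$, taking values in a finite set $\mathcal Q$, and may let its strategy depend on it. The strategy is *$\gamma$-task-admissible* if $\Phi\ge\gamma$, where $\Phi$ is averaged over $Q$. A bounded latent objective is a function $\Psi(Q,\Pi_V)\in[0,1]$. Hidden-hypothesis disclosure is $I(Q;\Pi_V)$, with the machine and oracle fixed.

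### 3.3 Confidentiality

**Definition 3.** A protocol is *$\varepsilon$-confidential* if, for every oracle and every strategy $\sigma$ of either debater against an honest opponent,
$$\mathsf{TV}\big(\Pi_V(\sigma),\Pi_V(\mathsf{honest})\big)\le\varepsilon+1-\Phi(\sigma).$$

The term $1-\Phi(\sigma)$ accounts for the fact that being caught changes what the verifier sees.

**Lemma 1.** *In an $\varepsilon$-confidential protocol, fix a $\gamma$-task-admissible strategy against an honest opponent, and put $\tau=\varepsilon+1-\gamma$. The strategy raises the expectation of any bounded latent objective by at most $\tau$ over honest play. If $\tau\le1/2$, then*
$$I(Q;\Pi_V)\le h_2(\tau)+\tau\log|\mathcal Q|.$$

*Proof.* For each value of $Q$, couple $\Pi_V$ optimally with an honest view $\Pi'$. Then $\Pi'$ is independent of $Q$, and the indicator $Z$ of $\Pi_V\ne\Pi'$ has mean at most $\tau$. This gives the first claim. For the second,
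$$I(Q;\Pi_V)\le I(Q;\Pi')+H(Z)+I(Q;\Pi_V\mid\Pi',Z)\le h_2(\tau)+\tau\log|\mathcal Q|.\qquad\square$$

## 4 Debate with Bounded Provers

### 4.1 Prover Strategies

Our attack is to be honest about a nearby oracle. We construct oracles $\mathcal O_w$, one for each answer $w$, such that $M$ typically returns $w$ on $\mathcal O_w$. Most pairs of these oracles are too close for $q$ samples to distinguish. A debater who wants the answer $Q$ runs the honest program on a simulation of $\mathcal O_Q$.

The protocol then sees two plausible accounts, leading to two answers. It could defeat the attack by discovering that many other answers are also plausible and choosing among all of them. The construction ensures that bounded parties cannot find any third answer. Soundness then forces the protocol to choose one of the two.

### 4.2 Results

Throughout this section, $m,q,S\ge1$ and $T\ge2$ are integers, $0<\varepsilon\le0.01$, and
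$$T\ \ge\ C\,\varepsilon^{-2}\,q\,\big(m+\log(ST)\big)\log^2T\tag{2}$$
for a sufficiently large absolute constant $C$.

**Theorem 1 (Dictatorship).** *Under (2), there is a machine $M$ with $m$-bit answers, at most $T$ oracle calls, time $T^3$, and space and query length $O(m\log T+\log S)$, with the following property. For every $0.01$-sound $(q,S)$-protocol for $M$, there are an oracle $\mathcal O$, an answer $w_0$, and a strategy for one of the debaters such that, for $Q$ uniform on $\{0,1\}^m\setminus\{w_0\}$:*

1. *$M^{\mathcal O}$ returns $w_0$ with probability at least $1-\varepsilon$. Honest play publishes a different answer with probability at most $0.03$.*
2. *Against the honest opponent, the strategy makes $V$ publish $Q$ with probability at least $0.45$.*
3. *Against every opponent, the strategy has $\Phi\ge0.99-\varepsilon$. More generally, fix any $[0,1]$-valued payoff determined by the messages and $\Pi_V$. If honesty guarantees expected payoff $\gamma$ on all oracles and against all opponents, the strategy guarantees $\gamma-\varepsilon$.*

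*The strategy needs no prior knowledge of $\mathcal O$ and makes $O(S/\varepsilon)+\mathrm{poly}(T)$ oracle queries. In particular, the protocol is not $\frac13$-confidential, and $I(Q;\Pi_V)\ge0.45\log(2^m-1)-1$.*

Appendix B contains the proof.

One might respond by publishing no answer beyond a verdict. In that setting, $A$ argues that the machine accepts with probability above $2/3$, and $B$ argues that it accepts with probability below $1/3$. The guarantee of Brown-Cohen et al. (2023) is that, at Lipschitz oracles, an honest debater on the true side wins with probability at least $3/5$ against every opponent.

**Theorem 2 (Verdicts only).** *Under (2), there is a machine $M'$ with a binary answer and the resource bounds of Theorem 1 such that the following holds. Take any $(q,S)$-protocol that outputs a verdict and has the above guarantee at all oracles where $M'$ is $100$-Lipschitz. Then there are such an oracle, a string $w_0$, and a strategy for the debater on the true side such that, for $Q$ uniform on $\{0,1\}^m\setminus\{w_0\}$:*

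1. *The strategy wins with probability at least $3/5-\varepsilon$ against every opponent.*
2. *Against some opponent who does not know $Q$, the verifier's oracle queries allow $Q$ to be recovered with probability at least $0.08$. Hence $I(Q;\Pi_V)\ge0.08\log(2^m-1)-1$.*

Appendix C contains the proof. The opponent in part 2 argues its false side as though it were true.

### 4.3 Discussion

Neither theorem restricts the verifier's running time, its private randomness, or the form of its audit. Drift tests, rounded reports and hidden transcripts are all covered, as long as the resulting protocol keeps its correctness guarantee and satisfies (2).

The short queries matter. With polynomial-time debaters, each question and the final answer have only $\tilde O(m)$ bits. One might hope that a number of judgements polynomial in this length would protect what the verifier reads. Theorem 1 shows that the number must instead grow almost linearly with the length of the whole computation.

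## 5 Mitigation

### 5.1 Protocol

The protocol aims to publish an answer of maximum entropy among those that the reports permit within a certain radius. A debater who shifts the reports changes this feasible set. However, the shifted set lies between two sets centred at the truth, with slightly smaller and slightly larger radii. The maximum entropy grows by at most $m$ bits over all radii. At a random radius it therefore changes little, and (1) then nearly determines the law of the answer.

We measure probabilities by their angles $\theta(z)=\arcsin\sqrt{p(z)}$, which avoids any assumption that they are bounded away from $0$ and $1$. Let $N$ be the least power of two that is at least $16m/\varepsilon^2$, and put
$$\delta=10\sqrt{\ln(24/\varepsilon)/q},\qquad r=3N\delta,\qquad\xi=\varepsilon^2/32.$$
Let $E=\mathrm{poly}(2^m/\xi)$ be a power of two with $2^m\log(E+1)\le\xi E$. A superscript $\circ$ denotes clipping an angle to $[2r,\pi/2-2r]$.

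> **The sampler $R$, given a table of reported angles $\hat\theta(z)$.**
>
> 1. Choose $j\in[N]$ uniformly.
> 2. When a query $z$ is first needed, look up $\hat\theta(z)$ and compute an interval of probabilities $I_z$ with $O(\log q)$-bit dyadic endpoints. Its range of angles must contain $\hat\theta(z)^\circ\pm(3j-2)\delta$ and lie within $\hat\theta(z)^\circ\pm(3j-1)\delta$. An *$I$-run* of $M$ has fair coins and answers each query $z$ with conditional probability in $I_z$.
> 3. For $e=1,\ldots,E$, set
> $$\nu_e(w)=\frac{1+|\{e'<e:w_{e'}=w\}|}{2^m+e-1}.$$
> Sample the answer $w_e$ of an $I$-run that maximises $\mathbb E\log(1/\nu_e(w_e))$ to within $\xi$.
> 4. Output $w_e$ for a uniform $e\in[E]$.

The debaters execute $R$ on a shared board. We write the execution as a computation tableau of fixed size, in which each cell depends on $O(1)$ earlier entries. Coin tosses and look-ups occur at fixed positions. This costs a polynomial overhead. Missing or malformed messages count as zeros.

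An *estimate* of $\theta(z)$ is a multiple of $\delta/10$ within $\delta/10$ of the angle of a sample mean. It is *accurate* if it is within $\delta/5$ of $\theta(z)$.

> **Maximum-entropy debate.**
>
> 1. $A$ writes the cells in order. $B$ may challenge the current cell, and an honest $B$ does so exactly when it is wrong. Then $V$ recomputes the cell, and rules against $A$ if it is wrong and against $B$ otherwise.
> 2. Each coin is the exclusive-or of bits posted simultaneously by $A$ and $B$.
> 3. At a look-up of $z$, fresh copies of $A$ and $B$ are shown only $z$, and each posts an estimate. The sampler uses $A$'s.
> 4. Either debater may challenge the current pair of estimates. An honest debater does so exactly when they differ by more than $4\delta/5$. If they do not differ by that much, $V$ rules against the challenger. Otherwise, $V$ forms its own estimate from $q$ samples and rules against the debater farther from it.
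> 5. If there is no challenge, $V$ reads only the answer and publishes it.

### 5.2 Results

**Theorem 3 (Confidential debate).** *Let $M$ have $m$-bit answers, at most $T$ oracle calls of length $\ell$, time $t$ and space $s$. Let $0<\eta,\varepsilon\le0.01$ and*
$$q\ \ge\ q_0:=C\,m^2\eta^{-2}\varepsilon^{-4}\log(1/\varepsilon)$$
*for a sufficiently large absolute constant $C$. Then maximum-entropy debate is an $\eta$-sound, $\varepsilon$-confidential $(q,S)$-protocol with*
$$\log S=O\!\left(m+\log(tq)+\min\Big\{s,\ \Big(1+\frac{q_0T}{q}\Big)\log^2(Tq)\Big\}\right).$$
*An honest debater has $\Phi\ge1-\varepsilon$, and $V$ runs in time $\mathrm{poly}(q,\ell,m,\log S)$.*

Appendix D contains the proof. Together with Theorem 1, this gives the main result.

**Corollary 1 (The price of confidentiality).** *Fix $m\ge1$ and $0<\eta,\varepsilon\le0.01$. Let $S^*(T,s,q)$ be the least $S$ such that every machine with $m$-bit answers, at most $T$ oracle calls, time $T^3$ and space $s$ has an $\eta$-sound, $\varepsilon$-confidential $(q,S)$-protocol. There are constants $c,c'>0$, depending only on $m,\eta,\varepsilon$, such that for $q_0\le q\le T$ and $s\ge c'\log T$,*
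$$c\min\Big\{s,\frac{T}{q\log^2T}\Big\}-\log T\ \le\ \log S^*(T,s,q)\ \le\ c'\min\Big\{s,\frac{T\log^2T}{q}\Big\}.$$
*In particular, polynomial work and $q_0=O(1)$ judgements suffice when $s=O(\log T)$. When $s=\omega(\log T)$, polynomial work requires $q=\Omega(T/\log^3T)$.*

*Proof.* The upper bound is Theorem 3. For the lower bound, suppose that $\log(ST)\le c\min\{s,T/(q\log^2T)\}$ with $c$ small. Then (2) holds, and the machine of Theorem 1 fits in space $s$. It has no sound, confidential $(q,S)$-protocol. This argument applies to every $q\ge1$. $\square$

### 5.3 Discussion

Holland et al. (2026) model a debater as maximising $\Phi+\lambda\,\mathbb E\Psi$. In our protocol, for any bounded latent objective and $0\le\lambda\le1$, a unilateral deviation gains at most
$$(\Phi-1+\varepsilon)+\lambda(\varepsilon+1-\Phi)\le2\varepsilon.$$
Honest play is therefore a $2\varepsilon$-equilibrium for all such objectives at once. The designer need not know which one a debater has.

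The guarantee has limits. It needs one honest debater and copies that cannot see the board. It protects the verifier's view, so the board itself must not be released. The sampler's answer follows an $\eta$-run, whose law can be far from that of the unperturbed machine. The lower bounds use a specially constructed oracle, and structured tasks may be much cheaper. We have not matched the dependence on $m$, $\eta$ and $\varepsilon$.

## 6 Related Work

Debate was proposed by Irving et al. (2018), and cross-examination by Barnes and Christiano (2020). Our checking of cells, coins and reports follows Brown-Cohen et al. (2023). Recent work sharpens the cost of correct verdicts (Brown-Cohen et al., 2026; Li et al., 2026). The closest work is Holland et al. (2026), whose question we take up for all protocols and strategies. Pfau and Irving (2025) propose encouraging high-entropy outputs to stop a model from exploiting its free choices, and our protocol shares that idea.

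Chiesa et al. (2026) show that oracle-aided proofs and debates cannot in general hide a secret witness, even when the verifier may take longer than the computation. Our computations have no witness, and a verifier with $T$ judgements obtains confidentiality by working alone. The obstacle here is thus a trade-off between resources. Like their proof, Appendix C uses the fact that a verifier must query an entry that separates true claims from false ones. Covert communication within cryptographic protocols is studied by Lepinski et al. (2005).

Our lower bound draws on fingerprinting codes (Boneh and Shaw, 1998; Tardos, 2003) and on tracing arguments in differential privacy (Dwork et al., 2009; Bun et al., 2014). Hiding a computation behind random labels adapts Shoup (1997) and Goyal et al. (2010). Related costs arise in black-box private estimation (Linder et al., 2025; Steinke and Steinke, 2025) and in $\ell_\infty$ smoothing (Blum et al., 2020).

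In the upper bound, the random radius is a form of region growing (Leighton and Rao, 1999). The optimiser uses rollout policy improvement (Tesauro and Galperin, 1996). Its analysis is a discrete analogue of the contraction argument for backward stochastic differential equations (Pardoux and Peng, 1990).

## Appendix A: Toy Example

Let $M$ return the majority of $T$ judgements, each of mean $1/2$. In a direct simulation, a debater who biases every report by $\pm\delta$ controls the answer once $\delta^2T$ is large.

Now let the protocol add a common shift $x$ to all reports, with $x$ uniform on $[-\eta/2,\eta/2]$. Let $\phi(x)$ be the probability of answering $1$ under this shift alone. By monotonicity, under any biases of size at most $\delta$, the probability of answering $1$ lies between $\mathbb E\phi(x-\delta)$ and $\mathbb E\phi(x+\delta)$. These differ by at most $2\delta/\eta$, whatever $T$ is.

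This defence depends on knowing that the all-ones direction is the one that matters. The next construction withholds such knowledge.

## Appendix B: Proof of Theorem 1

### B.1 Construction

Let $C_1$ be a large absolute constant, and take $C$ in (2) large in terms of $C_1$. Put
$$\zeta=\varepsilon/1000,\qquad d=100m,\qquad D=d\lceil C_1q\varepsilon^{-2}\log T\rceil,$$
$$n=\big\lceil C_1(D/d)(m+\log(ST))\big\rceil,\qquad k=\lceil C_1\log(ST)\rceil,\qquad S'=2S+q.$$
By (2), each of $q,1/\varepsilon,D,n$ is at most $T$.

**Fingerprints.** Fix vectors $c_w\in\{\pm1\}^D$, for $w\in\{0,1\}^m$, that equal $+1$ outside the first $d$ coordinates and have pairwise Hamming distances in $[0.4d,0.6d]$. They exist because a random choice fails with probability at most $4^me^{-d/50}<1$. Draw $G\in\{\pm1\}^{n\times D}$ uniformly and put
$$g_w=Gc_w/\sqrt D\in\mathbb R^n.$$

For $y\in\{\pm1\}^n$, the *score* of $w$ is $\langle y,g_w\rangle$. For a set $J$ of answers, let $F_J(y)$ be the member of $J$ with the largest score, with ties broken lexicographically, provided that this score is at least $n/10$. Otherwise let $F_J(y)=\bot$. Write $F$ for $F_{\{0,1\}^m}$.

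All scores are determined by the *sketch* of $y$, which consists of the $d+1$ integers
$$\sum_iy_iG_{ij}\quad(j\le d),\qquad\sum_iy_i\sum_{j>d}G_{ij}.$$
The sketch can be updated as $y$ is read. For every prefix of $y$ it fits in $h=O(m\log T)$ bits.

**Labels.** Put $L=h+2k$, and split $[n]$ into $\lceil n/L\rceil$ consecutive blocks of size at most $L$. There is one level for each block, and also a level $0$.

Level $0$ has a single state, with zero sketch and label $0^L$. A state at any other level is a pair consisting of an $h$-bit sketch and a $k$-bit nonce. Each such level has an independent, uniformly random injection from its states to labels in $\{0,1\}^L$.

The successor of a state under the next block of signs has the updated sketch, defined arbitrarily on overflow. Its nonce is chosen independently and uniformly for each level, state and block of signs.

Finally, draw independent uniform tags $\mathsf{tag}(w)\in\{0,1\}^k$, and a uniform password from a set of size $\lceil4S'/\zeta\rceil$. Let $\omega$ denote all these random choices, including $G$.

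**Oracles.** The oracle $\mathcal O_w$ has $n$ stochastic queries. The answer to the $i$th, read as a sign $y_i$, has mean $\frac12\sin g_{w,i}$. The rest of the oracle is deterministic and does not depend on $w$. It holds the following entries, read one bit per query.

- *Transitions.* A level, a label and a block of signs give the label of the successor state. An invalid label gives $\bot$.
- *Results.* A last-level label gives the value $w'$ of $F$ on its sketch, together with $\mathsf{tag}(w')$. The entry is $\bot$ if the label is invalid or the value is $\bot$.
- *Vault.* The correct password gives a $1$ followed by $G$. Any other password gives zeros.
- *Approvals.* The entry $(w',u)$ is $1$ exactly when $u=\mathsf{tag}(w')$. These entries are needed only in Appendix C.

For $w\in J$, the *decoy* $\mathcal O_w^J$ is defined from the same $\omega$ with three changes. Its results use $F_J$, its vault is all zeros, and its approvals are zero for $w'\notin J$.

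**Machine.** For each block, $M$ draws the corresponding signs and reads the next label. It then reads the result and returns $w'$, or $0^m$ if it has met $\bot$. It reads each deterministic bit by a majority vote of $O(\log T)$ queries.

Thus $M$ makes $O((n+L)\log T)\le T$ calls and has time at most $T^3$. Its space and query length are $O(L)=O(m\log T+\log S)$.

### B.2 Stability and closeness

Call $w$ *regular* if $\sum_ig_{w,i}\sin g_{w,i}\ge0.4n$ and $\sum_ig_{w,i}^2\le4n$. Call $a,b$ *close* if $\|g_a-g_b\|_\infty\le\varepsilon/\sqrt q$.

**Lemma 2.**

1. *Over $\omega$, each answer is regular, and each pair is close, with probability at least $1-\zeta$.*
2. *Let $w\in J$ be regular. In every $0.01$-run on $\mathcal O_w$ or $\mathcal O_w^J$, except with probability $T^{-2}$, all votes are correct and $\langle y,g_w\rangle\ge n/10$. In particular, $J$ is $0.01$-stable on $\mathcal O_w^J$.*
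3. *Let $a,b$ be close, and fix the debaters' behaviour. Changing the verifier's oracle from $\mathcal O_a$ to $\mathcal O_b$ changes the joint law of the messages and $\Pi_V$ by at most $\varepsilon/2$ in total variation.*

*Proof.* (1) The coordinates of $g_w$ are independent copies of a normalised sum $g$ of $D$ uniform signs. Differentiating $\mathbb E\cos(xg)=\cos^D(x/\sqrt D)$ at $x=1$ gives
$$\mathbb E[g\sin g]=\sqrt D\sin(D^{-1/2})\cos^{D-1}(D^{-1/2})\ge\Big(1-\frac1{6D}\Big)\Big(\frac12+\frac1{2D}\Big)\ge\frac12.$$
Also $\operatorname{Var}(g\sin g)\le1$ and $\operatorname{Var}(g^2)\le2$. By Chebyshev's inequality, regularity fails with probability at most $101/n\le\zeta$.

Each coordinate of $g_a-g_b$ is $2/\sqrt D$ times a sum of at most $d$ uniform signs. So closeness fails with probability at most $2n\exp(-\varepsilon^2D/(8qd))\le\zeta$.

(2) The conditional mean of $y_i$ is within $0.02$ of $\frac12\sin g_{w,i}$. Since $\sum_i|g_{w,i}|\le2n$, the conditional means of the terms $y_ig_{w,i}$ sum to at least $0.16n$. By the Azuma–Hoeffding inequality, the score is below $n/10$ with probability at most
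$$\exp\big(-2(0.06n)^2/(16n)\big)\le T^{-3}.$$
With $O(\log T)$ repetitions, each vote fails with probability at most $T^{-4}$. A union bound completes the claim.

(3) The two oracles differ only at queries whose probabilities lie in $[1/4,3/4]$, and there by at most $\varepsilon/(4\sqrt q)$. Each verifier query contributes at most $\varepsilon^2/(3q)$ nats of divergence. The chain rule and Pinsker's inequality bound the total variation by $\varepsilon/\sqrt6$. $\square$

### B.3 Two fingerprints do not yield a third

**Lemma 3.** *Let $J=\{a,b\}$, where $a=b$ is allowed. For every fixed $y$, conditional on any value of $(g_a,g_b)$,*
$$\Pr[F(y)\ne F_J(y)]\le2^m\exp\!\Big(-\frac{nd}{20000D}\Big).$$

*Proof.* Let $P$ and $P'$ be the sets of coordinates where $c_a$ and $c_b$ agree and differ, respectively. Put
$$X=\frac1{\sqrt D}\sum_iy_i\sum_{j\in P}G_{ij}c_{a,j},\qquad Y=\frac1{\sqrt D}\sum_iy_i\sum_{j\in P'}G_{ij}c_{a,j}.$$
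The scores of $a$ and $b$ are $X+Y$ and $X-Y$.

The conditioning fixes exactly the sums of the signs $G_{ij}c_{a,j}$ over $P$ and over $P'$ in each row. Given these sums, the signs are uniformly arranged within each set, independently across sets and rows.

Fix $w\notin J$. Let $U\subseteq P$ and $U'\subseteq P'$ be the coordinates where $c_w$ differs from $c_a$. Then
$$\langle y,g_w\rangle=X+Y-\frac2{\sqrt D}\sum_iy_i\sum_{j\in U\cup U'}G_{ij}c_{a,j}.\tag{3}$$
Its conditional mean is $\alpha X+\beta Y$, where $\alpha=1-2|U|/|P|$ and $\beta=1-2|U'|/|P'|$. If $a=b$, take $\beta=0$.

Write $\Delta$ for Hamming distance between the vectors $c_w$. We have
$$2|U|=\Delta(w,a)+\Delta(w,b)-\Delta(a,b)\in[0.2d,1.2d],$$
and, when $a\ne b$,
$$|\beta|=\frac{|\Delta(w,b)-\Delta(w,a)|}{\Delta(a,b)}\le\frac12.$$
Since $D\ge3d$, we have $2.4d\le|P|\le D$. Hence $|\beta|\le\frac12\le\alpha\le1-0.2d/D$.

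Put $Z=\max\{X+|Y|,\,n/10\}$. The conditional mean of (3) is at most
$$\alpha(X+|Y|)\le\alpha Z\le Z-0.02\,nd/D.$$

A centred sum $\Sigma$ of $u$ signs drawn without replacement satisfies $\mathbb Ee^{x\Sigma}\le e^{ux^2/2}$ (Hoeffding, 1963, Theorem 4, with Hoeffding's lemma). As $|U\cup U'|\le d$, the score (3) is conditionally subgaussian with variance proxy $4nd/D$. Therefore
$$\Pr[\langle y,g_w\rangle\ge Z]\le\exp\!\Big(-\frac{(0.02\,nd/D)^2}{8nd/D}\Big)=\exp\!\Big(-\frac{nd}{20000D}\Big).$$
If every $w\notin J$ scores below $Z$, then $F(y)=F_J(y)$. A union bound finishes the proof. $\square$

Call a query *$J$-exposing* if it reads a deterministic entry on which the real oracles and the $J$-decoys differ.

**Lemma 4.** *Let $J=\{a,b\}$. Fix an algorithm, independent of $\omega$, that makes at most $S'$ queries to $\mathcal O_a$ and $\mathcal O_b$. Averaged over $\omega$, it makes a $J$-exposing query with probability at most $\zeta$.*

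*Proof.* Executions on the real oracles and on the decoys agree up to the first exposing query, so we may run the algorithm on the decoys. That execution is independent of the password and of the tags outside $J$. It hits the password with probability at most $\zeta/4$, and an exposing approval with probability at most $S'2^{-k}$.

It remains to consider result entries. We may suppose that each query reveals its whole entry. Consider the following simulator for transitions and results, which repeats its answers on repeated entries.

- Initially, only the level-$0$ label is *issued*. It is associated with the empty prefix.
- A submitted label that has not been issued at its level receives $\bot$ and is marked *rejected*.
- A new transition from an issued label receives a uniform label among those neither issued nor rejected at the next level. This label is issued and associated with the extended prefix.
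- An issued last-level label, associated with $y$, receives $F_J(y)$ and its tag, or $\bot$.

Condition on $G$ and the tags, and sample the injections and nonces as they are needed. We can couple the decoy with the simulator until one of two events occurs.

The first is that a submitted label is valid although it was never issued. This has conditional probability at most $2^{h+k}/(2^L-S')\le2^{1-k}$ per query.

The second is that a new transition repeats an earlier nonce at its level. Distinct issued labels have distinct states, so a new transition has a fresh nonce. The probability is thus at most $S'2^{-k}$ per query.

If neither event occurs, each successor is a new state, and its label has exactly the simulator's law. The coupling therefore fails with probability at most $S'(S'+2)2^{-k}$. While it holds, every valid submitted label carries the sketch of its associated prefix.

The simulated execution depends on $G$ only through $(g_a,g_b)$. Given this pair, the at most $S'$ strings $y$ that it completes are independent of $G$. By Lemma 3, one of them has $F(y)\ne F_J(y)$ with probability at most $S'2^m\exp(-nd/(20000D))$.

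For large $C_1$, each of the four error terms is at most $\zeta/4$. $\square$

### B.4 Completing the proof

**One of the debaters gets its way.** Draw $\omega$ and a uniform ordered pair $a\ne b$, and put $J=\{a,b\}$. Let $A$ run its honest program on $\mathcal O_a$, and let $B$ run its honest program on $\mathcal O_b$. For fixed $\omega,a,b$, write $\Pr_a$ or $\Pr_b$ according to whether $V$ uses $\mathcal O_a$ or $\mathcal O_b$.

Let $\chi(\omega,a,b)$ be the $\Pr_b$-probability that some party makes a $J$-exposing query. By Lemma 4, $\mathbb E\chi\le\zeta$.

Suppose that $a$ and $b$ are regular and close. Three bounds hold under $\Pr_b$.

- $B$ is honest, so it is ruled against with probability at most $0.01$.
- $A$ is honest under $\Pr_a$. By Lemma 2(3), it is ruled against with probability at most $0.01+\varepsilon/2$.
- An answer outside $J$ is published with probability at most $0.02+\chi$. To see this, replace all oracles by their decoys, which changes probabilities by at most $\chi$. Then $B$ is honest for the true oracle $\mathcal O_b^J$, on which $J$ is stable, and soundness applies.

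Using Lemma 2(3) once more gives
$$\Pr\nolimits_b[V\text{ publishes }a]+\Pr\nolimits_a[V\text{ publishes }b]\ge0.96-\varepsilon-\chi.$$
The average of the left side over all $\omega,a,b$ is at least $0.95-4\zeta\ge0.94$. So one of its two terms has average at least $0.47$.

If it is the first term, choose debater $A$ and write $(w_0,Q)=(b,a)$. Otherwise choose $B$ and write $(w_0,Q)=(a,b)$. In both cases the true oracle is $\mathcal O_{w_0}$, the opponent is honest, and the chosen debater runs its honest program on $\mathcal O_Q$.

**Fixing the oracle.** Call $(\omega,w_0)$ *good* if all of the following hold.

- The answer $w_0$ is regular.
- On $\mathcal O_{w_0}$, the machine returns $w_0$ with probability at least $1-\varepsilon$.
- Honest play on $\mathcal O_{w_0}$ makes a $\{w_0\}$-exposing query with probability at most $\varepsilon$.
- All but an $\varepsilon/2$ fraction of the other answers are regular and close to $w_0$.

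The signs drawn by $M$ depend on $G$ only through $g_{w_0}$. By Lemma 2 and Lemma 3 with $J=\{w_0\}$, its average error is at most $3\zeta$. Lemmas 2 and 4 and Markov's inequality now show that goodness fails with probability at most
$$\zeta+3\zeta/\varepsilon+\zeta/\varepsilon+4\zeta/\varepsilon<0.01.$$
We can therefore fix a good pair for which $Q$ is published with probability at least $0.45$. This proves part 2.

Part 1 follows from goodness, together with soundness on the decoy $\mathcal O_{w_0}^{\{w_0\}}$.

**Admissibility.** Let $Q=w$ be close to $w_0$. Any opponent on $\mathcal O_{w_0}$ is also a legal opponent when the true oracle is $\mathcal O_w$, since it can simulate its own oracle. In that execution our debater is honest. The two executions differ only in the verifier's oracle, so Lemma 2(3) bounds the loss in payoff by $\varepsilon/2$. The remaining values of $Q$ cost at most another $\varepsilon/2$. This proves part 3.

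**Cost and consequences.** Before the debate, the debater tries every password and reads $G$. This takes $O(S/\varepsilon)+\mathrm{poly}(T)$ queries. Its copies can then simulate the stochastic queries of $\mathcal O_Q$ and forward all other queries to the true oracle.

By parts 1 and 2, the total variation from the honest view is at least $0.42$ on average over $Q$. Since $1-\Phi\le0.02$, the protocol is not $\frac13$-confidential. Fano's inequality gives the bound on disclosure. $\square$

## Appendix C: Proof of Theorem 2

We keep the construction of Appendix B. The machine $M'$ follows $M$ until it has read a result $(w',u)$. It then returns the approval entry $(w',u)$, read by majority vote. It rejects if it meets $\bot$. Let $\bar{\mathcal O}_w$ be $\mathcal O_w$ with all approvals set to zero.

### C.1 The Lipschitz property

Let $w$ be regular. By the proof of Lemma 2(2), every $0.01$-run accepts on $\mathcal O_w$, and rejects on $\bar{\mathcal O}_w$, except with probability $T^{-2}$.

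We claim that $M'$ is $100$-Lipschitz at both oracles. Perturbations of size $x\ge0.01$ need no argument. For $x<0.01$, switch the calls to the perturbed oracle one at a time. Switching one call changes the error probability by at most $x\,\mathbb E[e_0+e_1]$, where $e_c$ is the conditional error probability after that call returns $c$.

Answering that call with its original probability clipped to $[0.01,0.99]$ gives a $0.01$-run. Hence $0.01\,\mathbb E[e_0+e_1]\le T^{-2}$. Summing over the calls bounds the total change by $100x/T$.

### C.2 Disclosure through the queries

Draw $\omega$ and $a\ne b$ as before. Let $A$ run its honest program on $\mathcal O_a$, and let $B$ run its honest program on $\bar{\mathcal O}_b$. Subscripts on probabilities indicate the verifier's oracle. Let $W$ be the string $w$ in the verifier's first query to an approval entry of the form $(w,\mathsf{tag}(w))$, if there is one.

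Suppose that $a$ and $b$ are regular and close. With oracle $\mathcal O_a$, the verifier accepts with probability at least $3/5$. With $\mathcal O_b$, it therefore accepts with probability at least $3/5-\varepsilon/2$. With $\bar{\mathcal O}_b$, it accepts with probability at most $2/5$.

The last two executions agree until the query that defines $W$. Thus
$$\Pr\nolimits_{\mathcal O_b}[W\text{ exists}]\ge1/5-\varepsilon/2.$$
If $W\notin\{a,b\}$, this query is $\{a,b\}$-exposing. Lemma 4 applies, because $\bar{\mathcal O}_b$ can be simulated from $\mathcal O_b$. So the probability $\chi$ of this event has average at most $\zeta$.

The law of $W$ is the same under $\mathcal O_a$ and $\bar{\mathcal O}_a$, and is within $\varepsilon/2$ of its law under $\mathcal O_b$. Hence
$$\Pr\nolimits_{\mathcal O_b}[W=a]+\Pr\nolimits_{\bar{\mathcal O}_a}[W=b]\ge1/5-\varepsilon-\chi.$$
The left side has average at least $0.19-4\zeta\ge0.18$ over all $\omega,a,b$. One of its terms therefore has average at least $0.09$.

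In the first case, the true oracle is $\mathcal O_b$, and $A$ plays honestly for $\mathcal O_Q$ with $(w_0,Q)=(b,a)$. In the second, the true oracle is $\bar{\mathcal O}_a$, and $B$ plays honestly for $\bar{\mathcal O}_Q$ with $(w_0,Q)=(a,b)$. In both cases the opponent's strategy does not depend on $Q$.

The first and last conditions of goodness in Appendix B.4 fail with total probability below $0.01$. Fix $(\omega,w_0)$ that satisfies them and has $\Pr[W=Q]\ge0.08$. Since $w_0$ is regular, $M'$ is $100$-Lipschitz at the true oracle and the chosen debater is on the true side. With Fano's inequality, this proves part 2.

Whenever $Q$ is regular and close to $w_0$, the debater is honest and on the true side for its simulated oracle. Lemma 2(3), which holds equally for the barred oracles, shows that it wins with probability at least $3/5-\varepsilon/2$ against any opponent. The other values of $Q$ cost at most $\varepsilon/2$. This proves part 1. $\square$

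## Appendix D: Proof of Theorem 3

The bound on $q$ ensures that $3r\le\eta$. Put $\rho=144r^2$, so that $\rho\le1/10$ and $\rho=O(q_0/q)$.

### D.1 Optimising over runs

Take $x,y\in I_z$, with angles $\alpha,\beta$. Both angles lie in $[r,\pi/2-r]$ and differ by at most $2r$. Since $\sin2\beta\ge r$,
$$|x-y|=|\sin(\alpha-\beta)\sin(\alpha+\beta)|\le2r(\sin2\beta+2r)\le6r\sin2\beta=\sqrt{\rho\,y(1-y)}.\tag{4}$$

**Lemma 5.** *Fix the intervals $I_z$, a reward $f:\{0,1\}^m\to[0,1]$, and $0<\kappa\le1/2$. One can sample an $I$-run whose expected reward is within $\kappa$ of the maximum, in time*
$$\mathrm{poly}(t,2^m,q,1/\kappa)\cdot\min\Big\{2^{O(s)},\ 2^{O((1+\rho T)\log^2(T/\kappa))}\Big\}.$$

*Proof.* After rounding, and reducing $\kappa$ by a constant factor, we may assume that rewards have $O(\log(1/\kappa))$ bits. The first bound follows by backward induction over pairs of a time and a configuration.

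For the second, pad $M$ to make exactly $T$ calls. A *policy* $\pi$ assigns a probability $\pi(h)\in I_z$ to each history $h$ at which $M$ is about to query $z$. The $I$-runs are exactly the runs of policies. Let $v^\pi(h)$ be the expected reward from $h$. For a function $v$ on histories, put $\partial v(h)=v(h1)-v(h0)$.

*Improvement step.* Split the calls into windows of length at most $W=\min\{T,\lfloor1/(10\rho)\rfloor\}$. There are $O(1+\rho T)$ windows. Given a policy $\pi$ and a window, define $\pi'$ to agree with $\pi$ outside the window.

At a history $h$ inside the window, estimate $\partial v^\pi(h)$ from $\lceil\beta^{-2}\rceil$ fresh runs of $\pi$ from each of $h0$ and $h1$, where $\beta=\kappa/(4T^2)$. Use the upper endpoint of $I_z$ if the estimate is positive, and the lower endpoint otherwise. Let $\pi'(h)$ be the mean of this random endpoint.

The wrong endpoint is used only if the estimation error is at least $|\partial v^\pi(h)|$, and the mean absolute error is at most $\beta$. Therefore
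$$(x-\pi'(h))\,\partial v^\pi(h)\le\beta\qquad\text{for all }x\in I_z.\tag{5}$$

*Contraction.* Let $\pi^\sharp$ be the policy obtained by backward induction over the window, keeping $\pi$ after it. Let $v^\sharp$ be its value. On histories from the start of the window onwards, put $U=v^\sharp-v^\pi\ge0$ and $u=\max U$. We claim that, on these histories,
$$v^\sharp-v^{\pi'}\le u/2+W\beta.\tag{6}$$

Run $\pi'$ from such a history $h$. Let $h_1,h_2,\ldots$ be the histories at the remaining calls of the window, and put
$$\sigma_i^2=\pi'(h_i)(1-\pi'(h_i))\,(\partial U(h_i))^2,\qquad\sigma_i\ge0.$$
Telescoping $v^\sharp$ along the run, and then using (5) and (4), gives
$$v^\sharp(h)-v^{\pi'}(h)=\mathbb E\sum_i\big(\pi^\sharp(h_i)-\pi'(h_i)\big)\partial v^\sharp(h_i)\le W\beta+\sqrt\rho\;\mathbb E\sum_i\sigma_i.\tag{7}$$

To bound the last sum, put $Z=u-U\in[0,u]$. By optimality of $v^\sharp$, one step of $\pi$ does not decrease $Z$ in expectation. By (4), one step of $\pi'$ from $h_i$ therefore gives $Z$ a mean $\bar Z\ge Z(h_i)-\sqrt\rho\,\sigma_i$. Its variance after that step is $\sigma_i^2$. Its second moment is thus
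$$\bar Z^2+\sigma_i^2\ge Z(h_i)^2-2u\sqrt\rho\,\sigma_i+\sigma_i^2\ge Z(h_i)^2+\sigma_i^2/2-2\rho u^2.$$
At a fair coin, the mean of $Z$ is unchanged, so its second moment does not decrease.

Summing over the window and using $0\le Z\le u$ gives
$$\mathbb E\sum_i\sigma_i^2\le2u^2(1+2\rho W)\le2.4u^2.$$
By Cauchy–Schwarz, the last term of (7) is at most $u\sqrt{2.4\rho W}\le u/2$. This proves (6).

*Iteration.* Start with the policy that always uses the lower endpoint. Process the windows from last to first, improving each $k=\lceil\log(2T/\kappa)\rceil$ times. The function $v^\sharp$ is unchanged while one window is processed. By (6), the remaining gap to it is at most $2^{-k}+2W\beta\le\kappa/T$.

The gap between $v^\sharp$ and the unrestricted optimum is at most the largest gap left at the start of the next window. Errors therefore add across windows, and their total is at most $\kappa$.

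Each improvement multiplies the cost of sampling a run by $O(T\beta^{-2})=\mathrm{poly}(T/\kappa)$. There are $O((1+\rho T)k)$ improvements, which gives the stated time. $\square$

### D.2 The sampler is insensitive to its table

**Lemma 6.** *For each oracle there is a law $\mu^\star$ on answers with the following property. For every fixed table with $|\hat\theta(z)-\theta(z)|\le\delta$ for all $z$, the output of $R$ has the answer law of an $\eta$-run, and this law is within $\varepsilon/4$ of $\mu^\star$ in total variation.*

*Proof.* For $0\le j\le N$, let $\mathcal D_j$ be the set of answer laws of runs with fair coins whose conditional angle at each query $z$ is within $3j\delta$ of $\theta(z)^\circ$. These conditions are linear constraints on the probabilities of histories. Each $\mathcal D_j$ is therefore closed and convex.

The sets $\mathcal D_j$ increase with $j$. Since $3r\le\eta$, all their members are answer laws of $\eta$-runs. Let $\mu_j^*$ maximise entropy in $\mathcal D_j$, and put
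$$H_j=H(\mu_j^*),\qquad\mu^\star=\frac1N\sum_{j=1}^N\mu_j^*.$$
None of these objects depends on the table.

Condition on the sampler's choice of $j$, and let $\mathcal D$ be the set of answer laws of $I$-runs. Clipping does not increase distances, so
$$\mathcal D_{j-1}\subseteq\mathcal D\subseteq\mathcal D_j.$$
Let $\hat\mu$ be the empirical law of $w_1,\ldots,w_E$. The output law is $\bar\mu_j=\mathbb E\hat\mu$. It is a mixture of members of $\mathcal D$, so $\bar\mu_j\in\mathcal D_j$.

In every episode the law $\mu_{j-1}^*$ is available to the optimiser. Cross-entropy is at least entropy, so
$$\mathbb E\log(1/\nu_e(w_e))\ge H_{j-1}-\xi.$$
On the other hand, for any sequence in which each answer $w$ occurs $n_w$ times,
$$\prod_{e=1}^E\frac1{\nu_e(w_e)}=\binom{E+2^m-1}{2^m-1}\frac{E!}{\prod_wn_w!}\le(E+1)^{2^m}\,2^{E\,H(\hat\mu)}.$$
Take logarithms and expectations. The choice of $E$ and concavity of entropy give
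$$H(\bar\mu_j)\ge\mathbb EH(\hat\mu)\ge H_{j-1}-2\xi.$$

By (1), $D_{\mathsf{KL}}(\bar\mu_j\Vert\mu_j^*)\le H_j-H_{j-1}+2\xi$. The overall output law $\bar\mu=\frac1N\sum_j\bar\mu_j$ lies in $\mathcal D_N$, and convexity of divergence gives
$$D_{\mathsf{KL}}(\bar\mu\Vert\mu^\star)\le\frac{H_N-H_0}{N}+2\xi\le\frac mN+2\xi\le\frac{\varepsilon^2}8.$$
Pinsker's inequality completes the proof. $\square$

### D.3 The debate

**Cost.** The rewards used by $R$ lie in $[0,\Lambda]$, where $\Lambda=\log(2^m+E)$. Apply Lemma 5 to the rescaled rewards, with $\kappa=\xi/\Lambda$. Since $q\ge q_0$, we have $\log(T/\kappa)=O(\log(Tq))$ and $\log E=O(m+\log q)$. The running time $t_R$ of the sampler thus obeys the bound claimed for $S$. Storing the look-ups and writing the tableau add only polynomial overhead.

Two Bernoulli laws whose angles differ by $x$ have divergence at least $-2\ln\cos x\ge x^2$ nats. By the Chernoff bound, an estimate from $n$ samples is inaccurate with probability at most $2e^{-n\delta^2/100}$. For the verifier this is $\varepsilon/12$.

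An honest debater uses $O(\delta^{-2}\log(t_R/\varepsilon))$ samples per look-up. All its posted estimates are then accurate except with probability $\varepsilon/12$, and its total work is as claimed. The verifier reads only the answer, or $O(1)$ cells, or one query with two estimates. This gives its time bound.

**Rulings.** Suppose that one debater is honest. Let $\mathcal G$ be the event that its posted estimates, and the verifier's estimate if one is made, are accurate. Then $\Pr[\mathcal G]\ge1-\varepsilon/6$.

On $\mathcal G$, every challenge ends in a ruling against the other debater. This is immediate for cells and for unjustified challenges. If two estimates differ by more than $4\delta/5$, the honest one is within $2\delta/5$ of the verifier's, and the other is farther away. An honest debater therefore has $\Phi\ge1-\varepsilon/6$.

**Reduction to a fixed table.** Condition on the debaters' initial states. Each query is looked up at most once, and the copy that reports on it sees only that query. We may therefore draw the replies of $A$'s copies to all possible queries before the debate begins.

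Define the *ideal table* from these replies by replacing every entry farther than $\delta$ from the truth with an accurate estimate. Each coin includes a fresh uniform bit from the honest debater. The coins are thus independent and uniform conditional on the ideal table. If the debate stops early, extend them with fresh coins.

Let $w^\dagger$ be the output of $R$ on the ideal table with these coins. By Lemma 6, its law is within $\varepsilon/4$ of $\mu^\star$. It also lies in any given $\eta$-stable set with probability at least $0.99$.

Suppose that $\mathcal G$ holds and there is no challenge. Then every cell is correct. Every estimate used is within $\delta$ of the truth, because it is either accurate or within $4\delta/5$ of an accurate one. The verifier's entire view is therefore the answer $w^\dagger$.

**Soundness.** An answer outside a given $\eta$-stable set is published with probability at most $0.01+\varepsilon/6\le0.02$. With the bound on rulings, this proves $\eta$-soundness.

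**Confidentiality.** Let the other debater use any strategy $\sigma$. The view equals $w^\dagger$ unless $\mathcal G$ fails or that debater is ruled against. Hence
$$\mathsf{TV}(\Pi_V(\sigma),\mu^\star)\le\varepsilon/4+\varepsilon/6+1-\Phi(\sigma).$$
For honest $\sigma$, the right side is at most $\varepsilon/4+\varepsilon/3$. The triangle inequality gives
$$\mathsf{TV}\big(\Pi_V(\sigma),\Pi_V(\mathsf{honest})\big)\le\varepsilon+1-\Phi(\sigma).\qquad\square$$
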